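# Can the Streak Selection Bias Be Avoided? The Price of an Exact Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a fixed rule that looks only at the most recent outcomes of a Bernoulli sequence can select trials without any selection bias. The selected outcomes are i.i.d. even conditional on which trials were selected, for every sequence length and every probability of success. We then determine how much data such a rule can keep. For any monotone definition of a "hot" trial, the supremum is the rate at which hot trials can be selected from a shooter who misses every selected shot. For streaks of $k$ successes this is the fraction $1/(1+p+\dots+p^k)$ of the streak trials. For the comparison of hit streaks with miss streaks at $p=1/2$ it is one-half. By contrast, every such rule that selects only after a success is biased for almost every Markov shooter.

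## 1. Introduction

Jill has heard what happened to Jack, the researcher in Miller and Sanjurjo (2018; henceforth MS). He wrote down each coin flip that followed a heads, and learned that he should expect fewer than half of his entries to be heads. Jill also records only flips that follow a heads, but she is choosier. She records a flip when the six flips before it were

$$\text{HHHTTH},\quad \text{HTHTTH},\quad \text{THHTTH},\quad\text{or}\quad \text{THTTTH}.$$

These patterns overlap, and the outcome of a recorded flip can decide whether a later flip is recorded. It seems that Jill must be in the same trouble as Jack. She is not. However long she flips, her expected proportion of heads is exactly one-half, provided she has recorded something.

Table 1 suggests why. Jill's recorded flips are always at least four apart, and a recorded flip leaves her view after six more. A recorded heads and a recorded tails require different continuations in order to trigger the next recording. At each distance, however, the two continuations are equally likely.

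**Table 1.** *The flips that must follow a recorded flip for the next recording to occur at a given distance. A star stands for either outcome.*

| Distance | After a recorded H | After a recorded T | Probability |
|:-:|:-:|:-:|:-:|
| 4 | TTH | TTH | 1/8 |
| 5 | HTTH | HTTH | 1/16 |
| 6 | ∗HTTH | H∗TTH | 1/16 |

We call a rule that consults a fixed number of preceding outcomes a *window rule*. We call it *exact* if, conditional on which trials were recorded, the recorded outcomes are independent draws from the original coin. Textbook binomial inference is then valid in every finite sample. Jill's rule is exact, but it records only one flip in sixteen. How much must a researcher give up to obtain an exact sample?

In Section 2 we answer this question for every monotone definition of a hot trial, such as "three hits in a row" or "at least four of the last five." The researcher can do arbitrarily close to as well as if each recorded shot had been a miss, and no better. For streaks the same limit applies to rules that are merely unbiased. In Section 3 we treat the comparison of hit streaks with miss streaks used by Gilovich, Vallone, and Tversky (1985; henceforth GVT), and we show that unbiasedness fails once the shooter is streaky.

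The closest earlier result is a footnote in Section 2 of MS. They point out that, for streaks of length one, the bias disappears if each run of successes is cut into non-overlapping pairs. That procedure is not a window rule, since it needs the parity of an arbitrarily long run. It works because it is *blind*: a recorded outcome has no effect on later selections.

No non-constant window rule is blind. If the oldest outcome that matters lies $j$ trials back, then the selection of trial $t$ depends only on trials before $t$, while the selection of trial $t+j$ depends only on trials from $t$ on. So trial $t$ is sometimes both recorded and decisive.¹ Our main construction shows that window rules can nevertheless imitate blind procedures while remaining exact.

Other work has determined the sign or size of the bias. Rinott and Bar-Hillel (2015) and Janisch (2024) rederive the formula for streaks of length one. Ritzwoller and Romano (2022) obtain the leading term for all streak lengths, along with permutation-based corrections that are unbiased under the null. Nie, Tian, Taylor, and Zou (2018) and Shin, Ramdas, and Rinaldo (2019) show that monotone adaptive sampling biases the sample mean downward. To our knowledge, neither the existence of non-constant unbiased window rules nor their maximal rate has been studied.²

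¹ This is close in spirit to Hedlund's (1969) theorem that the one-sided binary shift has only two automorphisms.

² Doob (1936) showed that an *infinite* subsequence selected on the basis of past outcomes is i.i.d. Our concern is with a finite sequence, in which the number of selections is random. Our constructions borrow two classical devices: marker words, as in Hedlund (1969) and Keane and Smorodinsky (1977), and the exchange of equally likely arrangements when $p$ is unknown, as in von Neumann (1951).

## 2. Exact Selection Rules

Let $\mathbf X=\{X_t\}_{t\in\mathbb Z}$ be independent Bernoulli trials with probability of success $0<p<1$, and let $q:=1-p$. The researcher observes $X_1,\dots,X_n$.

A *window rule* of length $L$ is a function $a:\{0,1\}^L\to\{0,1\}$. It *records* trial $t$ if $a_t:=a(X_{t-L},\dots,X_{t-1})=1$, and its *rate* is $\rho(a):=\mathbb P(a_t=1)$. Define

$$I:=\{t: L<t\le n,\ a_t=1\},\qquad M:=|I|,\qquad S:=\sum_{t\in I}X_t,\qquad \hat P:=S/M.$$

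The rule is *unbiased at $p$* if $E[\hat P\mid M>0]=p$ for all $n>L$. It is *exact* if, for all $n>L$ and all $p$, the recorded outcomes are i.i.d. Bernoulli($p$) conditional on $I$. For an exact rule, $S$ is Binomial($M,p$) conditional on $M$, so the rule is unbiased at every $p$.

**Theorem 1.** *The rule that records a trial when the preceding six outcomes are $111001$, $101001$, $011001$, or $010001$ is exact. Its rate is $p^2q^2$.*

A *definition of hot* is a non-empty set $\mathcal H\subset\{0,1\}^k$ that excludes $0^k$ and is closed under changing failures into successes. A trial is *hot* if the preceding $k$ outcomes belong to $\mathcal H$. We consider rules of any length $L\ge k$ that record only hot trials.

Our benchmark is a *jinxed shooter*, who fails on every selected trial and succeeds with probability $p$ on all others. A *policy* is a function $f:\{0,1\}^k\to\{0,1\}$ that vanishes outside $\mathcal H$. It selects a trial when it equals one on the jinxed shooter's last $k$ outcomes. Let $V_{\mathcal H}(p)$ be the largest long-run fraction of trials selected by any of these finitely many policies.

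**Theorem 2.** *For every definition of hot and every $0<p<1$,*

$$\sup\{\rho(a): a\text{ is an exact window rule that records only hot trials}\}=V_{\mathcal H}(p).$$

*The upper bound holds as soon as $S$ is Binomial($M,p$) conditional on $M$, at the given $p$, for infinitely many $n$.*

**Outline of Proof:** The proof is in Appendix A.3. If $S$ is conditionally binomial, then the probability of seeing $m$ recorded trials, all of them failures, is $q^m\mathbb P(M=m)$. It follows that $M$ has the same distribution for the real shooter as for the jinxed one, which gives the upper bound.

For the lower bound, we start from a blind procedure that treats each recorded outcome as a failure. This procedure has unbounded memory. We therefore record only when a *marker* has appeared recently, where a marker is a word that reveals the state of the procedure.

The difficulty is that a recorded outcome must not help to create a marker, and a window rule cannot always tell which earlier trials were recorded. We give each marker a block of spare trials, so that it has the same probability from every state. When the window reveals the state, the rule uses it. When the window does not, the rule guesses, and we show that the trials concerned were not recorded. Exchanging them with spare trials then corrects any wrong guess without changing the distribution of the sequence.

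To illustrate, call a trial hot if at least one of the last $k$ trials was a success. Each unselected success of the jinxed shooter supports at most $k$ selections, so $V_{\mathcal H}\le kp(1-V_{\mathcal H})$. Selecting whenever possible attains this bound, and hence $V_{\mathcal H}=kp/(1+kp)$. In particular, non-constant exact rules can have rates arbitrarily close to one.

### 2.1 Quantifying the price for streaks

When $\mathcal H=\{1^k\}$, the jinxed shooter must build a new streak after each selection. The benchmark is then

$$V_k(p):=\frac{p^k}{1+p+\dots+p^k}.$$

This is the rate of the *non-overlapping* procedure, which records a trial when the current streak has length $k,\,2k+1,\,3k+2,\dots$. In this case we can weaken exactness to unbiasedness, and describe the role of the window length.

**Theorem 3.** *Consider window rules that record only trials that follow $k$ consecutive successes.*

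*(i) If such a rule has length $L$ and is unbiased at $p$, then $\rho(a)\le(1-p^L)\,V_k(p)$.*

*(ii) There is a sequence of such rules, all exact, whose rates converge to $V_k(p)$ for every $p$. If $k\ge2$, then for each $K\ge k+4$ there is an exact one of length $2K$ with*

$$\rho(a)\ge V_k(p)-p^k(1-pq^3)^{\lfloor (K-k)/4\rfloor}\quad\text{for all }p.$$

**Outline of Proof:** The proof is in Appendix A.4. If two recorded trials can be within distance $k$, then the shortest sequence that can contain two recorded trials already produces a downward bias. Counting the recordings in each run then gives (i). Part (ii) uses the marker construction, which for $k\ge2$ needs markers of only four trials.

The supremum of the share of streak trials that can be kept is therefore $1/(1+p+\dots+p^k)$, and it is never attained. For a fair coin it is $2/3$ when $k=1$ and $8/15$ when $k=3$. For $k\ge2$ the best rule of length $L$ falls short of it by $e^{-\Theta(L)}$.

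## 3. Application to Tests of the Hot Hand

### 3.1 Comparing hit streaks with miss streaks

GVT compare the proportion of hits after $k$ hits with the proportion of hits after $k$ misses. A *two-list rule* is a function $a:\{0,1\}^L\to\{0,1,2\}$ that assigns label 1 only after $k$ successes and label 2 only after $k$ failures. Label 0 means that the trial is not recorded, and the rate is $\mathbb P(a_t\ne0)$.

The rule is *exact* if, for all $n$ and $p$, the recorded outcomes are i.i.d. Bernoulli($p$) conditional on the labels. The difference in proportions then has mean zero when both lists are non-empty. Moreover, Fisher's exact test for the two lists is valid without correction.

Let $\mu_k$ be the expected number of trials needed to see $k$ equal outcomes in a row. By Feller (1968, Section XIII.8),

$$\frac1{\mu_k}=\frac{qp^k}{1-p^k}+\frac{pq^k}{1-q^k}.$$

**Theorem 4.** *The supremum of the rates of exact two-list rules is $1/(1+\mu_k)$.*

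For a 50 percent shooter, $\mu_k=2^k-1$ and the supremum is $2^{-k}$. GVT's procedure records at rate $2\cdot2^{-k}$. Exactness therefore costs half of their observations, whatever the streak length.

The windows in our construction are long compared with GVT's 100 shots. In a study of that size one would simply start the non-overlapping procedure at the first shot. The proof in Appendix B.1 shows that no exact two-list design, with or without a window, records more trials than this procedure on any sequence.

### 3.2 When the shooter is streaky

Exact rules remove the bias under the null hypothesis. One might hope for a rule that also gives an unbiased proportion when there is a hot hand. Suppose that the shots form a stationary Markov chain with

$$\mathbb P(X_t=0\mid X_{t-1}=1)=\alpha,\qquad \mathbb P(X_t=1\mid X_{t-1}=0)=\beta,\qquad 0<\alpha,\beta<1.$$

If a rule records only after a success, then the quantity to be estimated is $1-\alpha$.

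**Theorem 5.** *For every non-zero window rule that records only after a success, there is a rational function $c$, not identically zero, such that*

$$E[\hat P\mid M>0]=1-\alpha+\frac{c(\alpha,\beta)}{n}+o(1/n).$$

*Hence, for all $(\alpha,\beta)$ outside an algebraic curve, the proportion is biased for all sufficiently large $n$.*

The proof is in Appendix B.2. The theorem concerns the proportion only. Other statistics, such as the first recorded outcome, can be unbiased for every Markov shooter.

## 4. Conclusion

Selecting trials by their recent history need not bias the sample, although it always lets some recorded outcomes affect later selections. The price of an exact sample is the data that would be lost if every recorded shot were a miss. The protection holds for a consistent shooter, and fails for almost every Markov one.

Three questions remain. We do not know whether six is the shortest length of a non-constant unbiased rule. We have not determined the speed of convergence in Theorem 3 when $k=1$. Finally, Theorem 3(i) uses unbiasedness in short sequences. The price may be lower if one asks only that the mean be correct in all sufficiently long ones.

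## Appendix A: Section 2 Proofs

We write $X_{[s,t]}$ for the word $X_s\cdots X_t$.

### A.1 Proof of Theorem 1

The accepted words consist of a head of the form $1{*}1$ or $01{*}$, followed by $001$. Their total probability is $(p^2+qp)q^2p=p^2q^2$.

Suppose that $a_t=1$. The word $001$ cannot overlap itself and is not a head, so $a_{t+1}=a_{t+2}=a_{t+3}=0$. Further:

- $a_{t+4}=1$ if and only if $X_{[t+1,t+3]}=001$.
- $a_{t+5}=1$ if and only if $X_{[t+1,t+4]}=1001$.
- $a_{t+6}=1$ if and only if $X_{[t+3,t+5]}=001$ and either $X_t=X_{t+2}=1$, or $X_t=0$ and $X_{t+1}=1$.

Consider the map that reverses $X_t$ and, if $X_{[t+3,t+5]}=001$, also exchanges $X_{t+1}$ with $X_{t+2}$. When there is no exchange, no selection changes. When there is one, $a_{t+4},a_{t+5},a_{t+7},a_{t+8}$ are zero both before and after, and $a_{t+6}$ is preserved. Later windows contain no altered trial.

For any set $J\ni t$, this map is thus an involution of $\{\mathbf x\in\{0,1\}^{n+5}:I(\mathbf x)=J\}$. It changes no recorded outcome other than $X_t$. When it changes $X_t$ from 0 to 1, it multiplies the probability of the sequence by $p/q$. Hence $\mathbb P(I=J,\ (X_t)_{t\in J}=y)$ is proportional, as a function of $y$, to $\prod_{t\in J}p^{y_t}q^{1-y_t}$. ∎

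### A.2 Imitating a blind procedure

A *label process* is a sequence $\{a_t\}_{t\in\mathbb Z}$ of functions of $\mathbf X$ with values in $\{0,1,2\}$. We call it *exact* if, for every $p$ and conditional on all the labels, the outcomes with non-zero labels are i.i.d. Bernoulli($p$). A window rule whose label process is exact is exact in the sense of the text.

A *blind machine* has a finite set of states, a label $\lambda(\sigma)\in\{0,1,2\}$ for each state, and a transition function $\delta(\sigma,x)$. We require two properties.

- **Blindness:** $\delta(\sigma,0)=\delta(\sigma,1)$ whenever $\lambda(\sigma)\ne0$.
- **Reset:** there are $h\ge1$ and a state $o$, with $\lambda(o)=0$, such that the input $0^h$ leads every state to $o$.

Reset implies that $\delta(o,0)=o$. Almost surely $0^h$ occurs arbitrarily far in the past, so there is a unique state path with $\sigma_{t+1}=\delta(\sigma_t,X_t)$.

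Call trial $t$ *flagged* if $\lambda(\sigma_t)\ne0$. Let $Y_t:=0$ if $t$ is flagged, and $Y_t:=X_t$ otherwise. By blindness, $\mathbf Y$ drives the machine along the same path as $\mathbf X$. Since $\mathbf Y\le\mathbf X$, that path is a function of $\mathbf Y$.

**Lemma 1.** *Conditional on $\mathbf Y$, the flagged outcomes are i.i.d. Bernoulli($p$).*

**Proof:** Let $\mathbf Z$ be an independent copy of $\mathbf X$. Set $X'_t:=Z_t$ if $t$ is flagged, and $X'_t:=X_t$ otherwise. Flags are determined by the past, so $X'_t$ is Bernoulli($p$) conditional on the past of $(\mathbf X,\mathbf Z)$. Thus $\mathbf X'$ has the law of $\mathbf X$.

By blindness and uniqueness, $\mathbf X'$ has the same state path as $\mathbf X$, and therefore the same $\mathbf Y$. So $(\mathbf Y,\mathbf X)$ has the law of $(\mathbf Y,\mathbf X')$. The claim follows because $\mathbf Z$ is independent of $\mathbf Y$. ∎

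**Lemma 2.** *Let $a^*$ be an exact label process, and let $\Psi$ preserve the law of $\mathbf X$ for every $p$. Suppose that $a_t(\mathbf X)=a^*_t(\Psi\mathbf X)$ for all $t$, and that $(\Psi\mathbf X)_t=X_t$ whenever $a_t(\mathbf X)\ne0$. Then $a$ is exact.*

**Proof:** The process $(a_t,a_tX_t)_t$ has the same law as $(a^*_t,a^*_tX_t)_t$. ∎

We will build $\Psi$ from commuting involutions $\Psi_s$, $s\in\mathbb Z$, that alter disjoint sets of trials. Each $\Psi_s$ acts as a fixed permutation of coordinates on each of finitely many invariant sets that partition the sample space, and so it preserves the law of $\mathbf X$. The same is then true of $\Psi$, which is the coordinatewise limit of $\Psi_{-m}\circ\dots\circ\Psi_m$.

**Lemma 3.** *Take a blind machine, and let $\ell>2h$, $F:=\ell+4h+1$, and $K\ge2F$. There is an exact window rule of length $2K$ such that $a_t\in\{0,\lambda(\sigma_t)\}$ and, for every $p$,*

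$$\mathbb P(a_t\ne\lambda(\sigma_t))\le(3h+1)q^{\ell-h}+\left(1-p^{h+1}q^{\ell+3h}\right)^{\lfloor K/F\rfloor-1}.\tag{1}$$

The right side tends to zero if we let $K\to\infty$ and then $\ell\to\infty$.

**Proof:** *Step 1: Definitions.* There is a *frame* at $s$ if

$$X_{[s,s+F-1]}=u\,0^\ell\,1\,w\,0^h\,1^h\qquad\text{for some }u,w\in\{0,1\}^h.$$

The frame *fits* a set $D\subseteq\{1,\dots,h\}$ if $u_i=0$ for all $i\notin D$ and $w_i=0$ for all $i\in D$. Note that this requires exactly $h$ failures, whatever $D$ is.

Let $D(\sigma)$ be the set of $i\le h$ such that the machine, started in $\sigma$ and fed only failures, flags its $i$th trial. A frame at $s$ is *lost* if $X_{[s-K,s-1]}$ does not contain $0^h$. We use two kinds of marker.

- An *ideal marker* is a frame at $s$ that fits $D(\sigma_s)$.
- A *marker* is a frame at $s$ that either is not lost and fits $D(\sigma_s)$, or is lost and fits $\emptyset$.

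Trial $t$ is *paused* if a block $0^\ell$ of $\mathbf Y$ ends at one of the trials $t-3h-1,\dots,t-1$. Set $a_t:=\lambda(\sigma_t)$ if $t$ is not paused and there is a marker at some $s\in[t-K,t-2F]$. Set $a_t:=0$ otherwise. Define $a_t^*$ in the same way with ideal markers.

*Step 2: $a$ is a window rule.* If a frame at $s$ is not lost, then $X_{[s-K,s-1]}$ determines $\sigma_s$. So $X_{[t-2K,t-1]}$ determines the markers in $[t-K,t-2F]$.

If there is such a marker, its block $0^h$ resets the machine by time $t-F$. The window then determines $\sigma_t$ and $Y_{[t-F,t-1]}$. Since $\ell+3h<F$, it also determines whether $t$ is paused.

*Step 3: $a^*$ is exact.* By induction along the first $h$ trials, $Y_{[s,s+h-1]}=0^h$ if and only if $X_{s+i-1}=0$ for all $i\in\{1,\dots,h\}\setminus D(\sigma_s)$. In that case the machine reaches $o$, where it remains without flagging for as long as it sees failures. Hence there is an ideal marker at $s$ if and only if both of the following hold:

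1. $Y_{[s,s+h+\ell-1]}=0^{h+\ell}$.
2. The next $3h+1$ outcomes are $1\,w\,0^h1^h$, with $w_i=0$ for all $i\in D(\sigma_s)$.

When the first condition holds, the trials in the second are paused. Thus $a^*$ is a function of $\mathbf Y$ and the paused outcomes. By Lemma 1, conditional on these, the flagged outcomes that are not paused are i.i.d. Bernoulli($p$). These are the only outcomes that $a^*$ can record.

*Step 4: Lost frames are isolated.* Let $s$ be a lost frame, with arbitrary $u$ and $w$. Within $X_{[s-K,s+F-1]}$, each run of failures other than the one containing the frame's block $0^\ell$ has length at most $2h<\ell$. So $0^\ell1$ occurs just once in this stretch.

The stretch ends in a success. Any frame starting in $[s-K,s+F-h-1]$ would therefore have its own block $0^\ell1$ inside the stretch. Consequently,

$$\text{no other frame starts in }[s-K,\ s+F-h-1].\tag{2}$$

*Step 5: The exchange.* If $s$ is a lost frame, let $\Psi_s$ exchange $u_i$ with $w_i$ for each $i\in D(\sigma_s)$. Otherwise let $\Psi_s$ be the identity.

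The frame at $s$ remains a lost frame with the same $\sigma_s$, so (2) holds before and after the exchange. Frames that start before $s-K$ end before $s$ and are unaffected. Frames that start at or after $s+F-h$ contain no altered trial. Their states are unchanged, because the block $0^h$ of the frame at $s$ resets the machine. Whether they are lost is also unchanged, because a look-back interval that reaches an altered trial contains that block.

The $\Psi_s$ are therefore commuting involutions of the kind described above. Let $\Psi$ perform all of them. A lost frame fits $D(\sigma_s)$ after its exchange if and only if $u=0^h$ before it, that is, if and only if it fitted $\emptyset$. Hence the ideal markers of $\Psi\mathbf X$ are exactly the markers of $\mathbf X$.

*Step 6: $a$ is exact.* If $\mathbf X$ has no marker in $[t-K,t-2F]$, then $a_t(\mathbf X)=a_t^*(\Psi\mathbf X)=0$. If it has one, then by (2) no lost frame starts in $(t-2F,t]$. Frames that start later do not affect trials up to $t$. The effect of all earlier exchanges is erased, by time $t-F$, by the reset in the last earlier lost frame.

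So $\mathbf X$ and $\Psi\mathbf X$ have the same outcomes, states, and $Y$ values on $[t-F,t]$. This gives $a_t(\mathbf X)=a^*_t(\Psi\mathbf X)$ and $(\Psi\mathbf X)_t=X_t$, and Lemma 2 applies.

*Step 7: The bound.* If $\mathbf Y$ has a block $0^\ell$, then its last $\ell-h$ trials are unflagged, and so are failures of $\mathbf X$. A trial is therefore paused with probability at most $(3h+1)q^{\ell-h}$.

A frame with $u=w=0^h$ fits every set, and has probability $p^{h+1}q^{\ell+3h}$. Such frames occur independently at $t-jF$ for $j=2,\dots,\lfloor K/F\rfloor$. Together these facts give (1). ∎

### A.3 Proof of Theorem 2

*Upper bound.* Selecting from the jinxed shooter is a finite Markov decision problem. The state is the last $k$ outcomes, selection is allowed in the states of $\mathcal H$, and each selection earns one unit. Under every policy the state $0^k$ is accessible from all states, so the problem is unichain.

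By the optimality equation for finite unichain problems (Puterman, 1994, Section 8.4), there is a function $\phi$ on the states such that, for every state and every allowed action,

$$\text{reward}+E[\phi(\text{next state})]\le V_{\mathcal H}(p)+\phi(\text{current state}).\tag{3}$$

Let $\tilde{\mathbb P}$ be the law of $X_1,\dots,X_n$ when each trial recorded by $a$ is a failure and each other trial is a fresh Bernoulli($p$) draw. Summing (3) over $t=L+1,\dots,n$ gives

$$\tilde E[M]\le(n-L)V_{\mathcal H}(p)+\max\phi-\min\phi.$$

A sequence $\mathbf x$ with $M=m$ and $S=0$ satisfies $\mathbb P(\mathbf x)=q^m\tilde{\mathbb P}(\mathbf x)$, and $\tilde{\mathbb P}(S=0)=1$. Therefore $\mathbb P(M=m,S=0)=q^m\tilde{\mathbb P}(M=m)$. If $S$ is conditionally binomial, the left side also equals $q^m\mathbb P(M=m)$.

It follows that $\tilde E[M]=E[M]=(n-L)\rho(a)$. Letting $n\to\infty$ along the given values yields $\rho(a)\le V_{\mathcal H}(p)$.

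*Lower bound.* Let $f$ be an optimal policy. Define a machine with states $y\in\{0,1\}^k$, labels $\lambda(y):=f(y)$, and transitions

$$\delta(y,x):=\big(y_2,\dots,y_k,\ x(1-f(y))\big).$$

This is a blind machine with $h=k$ and $o=0^k$. Its sequence $\mathbf Y$ is the stationary sequence of the jinxed shooter under $f$, so a trial is flagged with probability $V_{\mathcal H}(p)$.

If $t$ is flagged, then $Y_{[t-k,t-1]}\in\mathcal H$. Since $\mathbf Y\le\mathbf X$ and $\mathcal H$ is monotone, $t$ is hot. Lemma 3 now provides exact window rules that record only hot trials, with rates arbitrarily close to $V_{\mathcal H}(p)$. ∎

### A.4 Proof of Theorem 3

Let $r_t$ be the number of consecutive successes immediately before trial $t$.

**Part (i).** Let $j$ be the smallest distance at which two recorded trials can occur, and suppose that $j\le k$. Take $n=L+1+j$. Then $M\le2$, and $M=2$ exactly when trials $L+1$ and $n$ are both recorded. This event has positive probability, forces $X_{L+1}=1$, and is independent of $X_n$.

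Because each selection is determined by the past, $E[S-pM]=0$. Hence

$$E\big[(\hat P-p)\mathbf 1_{M>0}\big]=E[S-pM]-\tfrac12E\big[(S-2p)\mathbf 1_{M=2}\big]=-\tfrac q2\,\mathbb P(M=2)<0.$$

An unbiased rule must therefore keep its recorded trials at least $k+1$ apart. In particular $a(1^L)=0$, so each recorded trial has $k\le r_t\le L-1$.

Attach each recorded trial to the last failure before it. A failure can have $i$ or more trials attached to it only if $i(k+1)\le L$ and it is followed by at least $i(k+1)-1$ successes. By stationarity, $\rho(a)$ is the expected number of trials attached to trial 0. Thus

$$\rho(a)\le q\sum_{i=1}^{\lfloor L/(k+1)\rfloor}p^{i(k+1)-1}=V_k(p)\left(1-p^{(k+1)\lfloor L/(k+1)\rfloor}\right)\le(1-p^L)V_k(p).$$

**Part (ii).** Consider the machine whose state is $r_t$ modulo $k+1$, and which flags in state $k$. Both outcomes lead from state $k$ to state 0, so it is a blind machine with $h=1$. Let $g_t$ be the indicator that $t$ is flagged. Then

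$$E[g_t]=q\sum_{i\ge1}p^{i(k+1)-1}=V_k(p).$$

Lemma 3 gives the first assertion, since its rules do not depend on $p$.

Now let $k\ge2$, and put $b_s:=g_s\mathbf 1_{r_s<K}$. For this construction we redefine the markers as follows.

- There is a *marker* at $s$ if $X_{s+b_s}=0$ and $X_{[s+2,s+3]}=01$.
- There is an *ideal marker* at $s$ if $X_{s+g_s}=0$ and $X_{[s+2,s+3]}=01$.

Let $a_t:=g_t$ if there is a marker in $[t-K,t-4]$, and $a_t:=0$ otherwise. Define $a^*$ likewise with ideal markers. The value $b_s$ is determined by $X_{[s-K,s-1]}$, and a marker in $[t-K,t-4]$ forces $r_t<K$. So $a$ is a window rule of length $2K$.

Trial $s+g_s$ is never flagged. If it is a failure, then $r_{s+2}\le1<k$, so $s+2$ is not flagged. If that trial is also a failure, then $s+3$ is not flagged. Hence there is an ideal marker at $s$ if and only if $Y_{s+g_s}=0$ and $Y_{[s+2,s+3]}=01$. It follows that $a^*$ is a function of $\mathbf Y$, and it is exact by Lemma 1.

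Call $s$ *exceptional* if $g_s=1$, $r_s\ge K$, and $X_{[s,s+3]}\in\{1001,0101\}$. These are exactly the positions at which the two kinds of marker disagree. Let $\Psi_s$ exchange $X_s$ with $X_{s+1}$ if $s$ is exceptional, and be the identity otherwise.

The exchange leaves $s$ exceptional, and swaps its status as a marker with its status as an ideal marker. It changes no flag, since $g_{s+1}=g_{s+2}=0$ in both arrangements and $X_{s+2}=0$. To see that it changes the status of no other position $s'$, note that a marker of either kind, or an exceptional position, must read $0001$, $1001$, or $0101$. The cases are:

- For $s'\le s-4$, nothing relevant is altered.
- For $s'=s-3$ or $s-2$, the word at $s'$ begins with $11$.
- For $s'=s-1$, the word ends in $0$.
- For $s'=s+1$, the third letter of the word is $1$.
- For $s'=s+2$, the word is unchanged and $g_{s'}=b_{s'}=0$.
- For $s'\ge s+3$, both the word and $r_{s'}$ are unchanged.

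Let $\Psi$ perform all the exchanges. Then $a_t(\mathbf X)=a_t^*(\Psi\mathbf X)$. No exchanged trial is recorded by $a$, because $r_s\ge K$ and $g_{s+1}=0$ at an exceptional $s$. By Lemma 2, $a$ is exact.

Finally, $0001$ is always a marker. If $g_t=1$ and $a_t=0$, then $X_{[t-k,t-1]}=1^k$, and none of $\lfloor(K-k)/4\rfloor$ disjoint blocks of four trials in $[t-K,t-k-1]$ reads $0001$. This has probability $p^k(1-pq^3)^{\lfloor(K-k)/4\rfloor}$, which gives the bound. ∎

## Appendix B: Section 3 Proofs

### B.1 Proof of Theorem 4

If trials $t$ and $t'$ are both recorded, with $t<t'\le t+k$, then the label of $t'$ determines $X_t$. Exactness rules this out. The $k$ equal outcomes that precede a recorded trial must therefore all come after the previous recorded trial.

The non-overlapping procedure waits for $k$ equal outcomes, records the next trial, and starts afresh. By induction on $i$, its $i$th recording comes no later than the $i$th recording of any exact design. Its recordings form a renewal process with mean spacing $1+\mu_k$. This proves the upper bound.

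For the lower bound, modify the procedure so that after every $m$ recordings it enters an idle state $o$. It stays there until it sees a success, and then starts afresh. This is a blind machine, because $m(k+1)$ failures lead every state to $o$. A cycle contains $m$ recordings and has mean length $m(1+\mu_k)+1/p$. Apply Lemma 3 and let $m\to\infty$. ∎

### B.2 Proof of Theorem 5

Let $\theta:=1-\alpha$, $N:=n-L$, $\rho:=\mathbb P(a_t=1)>0$, and $W:=S-\theta M$. Define $C_j:=E[a_0(X_0-\theta)a_j]$. Conditional on the past, a recorded trial succeeds with probability $\theta$. So $E[W]=0$, and $C_j=0$ for $j\le0$.

Let $G_i:=\mathbb P(a_t=1\mid X_{t-L}=i)$, which is a polynomial in $(\alpha,\beta)$. By stationarity and the Markov property,

$$\rho=\frac{\beta G_1+\alpha G_0}{\alpha+\beta},\qquad C_j=\rho\,\alpha\theta\,(G_1-G_0)(1-\alpha-\beta)^{j-L}\quad\text{for }j\ge L.\tag{4}$$

With the convention that $W/M=0$ when $M=0$, we have the identity

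$$\frac WM=\frac W{N\rho}-\frac{W(M-N\rho)}{(N\rho)^2}+\frac WM\cdot\frac{(M-N\rho)^2}{(N\rho)^2}.$$

The first term has mean zero. For the second, (4) gives

$$E[WM]=\sum_{j=1}^{N-1}(N-j)C_j=N\sum_{j\ge1}C_j+O(1).$$

For the third, $W/M$ is bounded and tends to zero in probability. Also $E[(M-N\rho)^4]=O(N^2)$, as for any additive functional of a finite irreducible aperiodic stationary Markov chain. By the Cauchy–Schwarz inequality, the third term has mean $o(1/N)$. Since $\mathbb P(M>0)\to1$, the stated expansion holds with

$$c=-\rho^{-2}\sum_{j\ge1}C_j.$$

It remains to show that this sum is not identically zero. Each $(\alpha+\beta)C_j$ is a polynomial. By (4) there is therefore a polynomial $R$ such that

$$(\alpha+\beta)^2\sum_{j\ge1}C_j=(\alpha+\beta)R+\alpha\theta(\beta G_1+\alpha G_0)(G_1-G_0).$$

If the polynomial on the right vanished on $(0,1)^2$, it would also vanish on the line $\beta=-\alpha$. On that line it equals $-\alpha^2(1-\alpha)(G_1-G_0)^2$.

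Every accepted word ends in a success. An accepted word with $m$ switches from success to failure thus contributes $(\alpha\beta)^m$ to $G_1$ if it begins with 1, and $\beta(\alpha\beta)^m$ to $G_0$ if it begins with 0. In each case the contribution is multiplied by powers of $1-\alpha$ and $1-\beta$.

Set $\beta=-\alpha$. Within each $G_i$, the words with the smallest $m$ have the same leading coefficient, so they cannot cancel. If any accepted word begins with 1, the lowest-order term of $G_1$ has even degree. If any begins with 0, the lowest-order term of $G_0$ has odd degree. At least one word is accepted, so $G_1-G_0$ does not vanish identically on this line. Hence $c$ is a non-zero rational function. ∎
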